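# WITHOUT INDEPENDENT ROWS, DIMENSION-FREE RECOVERY OF CLEAN CKA TAKES FOUR REPLICAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uncorrelated noise can hide representation similarity that independent noise cannot. Independent-Replica CKA recovers clean linear centered kernel alignment (CKA) from two noisy replicas, provided the noise is independent across inputs. We determine what any estimator can achieve when replicas remain independent and mean-preserving, but the noise within a replica is only known to have covariance at most $\sigma^2I$, with $\sigma\ge1$. For $d$ features of unit scale, with $d$ large and self factors at least $d/2$, the number of inputs needed for a small fixed error is of order $\sigma^4d$ with two replicas, $\sigma^2d+\sigma^4$ with three, and $\sigma^4$ with four. Two replicas attain the last order under independent rows. The lower bounds hold for exactly white noise of known variance. When the number of inputs $n$ is large and at most $d$, we construct ensembles whose clean CKA values differ by a constant, yet three replicas distinguish them barely better than guessing. The gap approaches one as $\sigma$ and $d/n$ grow. The construction uses random Pauli matrices to make the product of two independent noise matrices imitate a clean Gram perturbation exactly.

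## 1 INTRODUCTION

Linear CKA scores the agreement between two representations of the same inputs (Kornblith et al., 2019). When features are observed with noise, repeated observations offer a route to the clean score. Anonymous (2027) show that two replicas suffice. Their Independent-Replica (IR) estimator has unbiased HSIC factors and, after stabilization, mean-square error $O(1/n)$ in fixed dimension. They also show that cross-Gram estimators retain two corrections, one linear and one quadratic in the noise covariance.

This guarantee uses independence twice: between replicas, and between the rows of one replica. An experimenter can often arrange the first by recording separate sessions or changing a seed. The second is harder to ensure, because inputs in one session can share a source of noise. Could a better estimator do without it, at least when the noise is uncorrelated?

We show that it cannot in high dimension, and we determine the cost. Proposition 1 gives a dimension-free error bound for IR under independent rows, and the same bound for four replicas under a covariance bound alone. Theorem 2 shows that under the covariance bound, every estimator with two or three replicas needs a number of inputs proportional to the dimension. It also identifies the dependence on the noise level (Table 1). The third replica removes the quadratic correction, but removing the linear one takes a fourth. Theorem 3 gives the strongest form of the obstruction: three replicas with white noise can conceal whether clean CKA is one or nearly zero.

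Table 1: Order of the number of inputs needed for a small fixed error, for large $d$ and $\sigma\ge1$, under the signal conditions in Eq. (2). Every entry has matching upper and lower bounds.

| Noise with covariance at most $\sigma^2I$ | Two replicas | Three replicas | Four replicas |
|---|---|---|---|
| Independent rows | $\sigma^4$ | $\sigma^4$ | $\sigma^4$ |
| Arbitrary, or exactly white | $\sigma^4d$ | $\sigma^2d+\sigma^4$ | $\sigma^4$ |

The main contribution is the pair of lower bounds that grow with $d$. They are worst-case results for non-Gaussian noise and do not apply to independent feature dropout.

## 2 RELATED WORK

**Replicas in similarity estimation.** The closest work is Anonymous (2027), whose finite-pool target we adopt. Kutlu (2026) also estimates self factors by pairing Grams from different observations, for independently sampled scenes. Building on Chun et al. (2025), Xiong et al. (2026) bound the variance of an unnormalized counterpart of CKA when stimuli and neurons are sampled. They show that two trials are necessary and sufficient to debias HSIC when noise is correlated across neurons. These corrections address dependence within a row. Our bounds concern dependence between rows and cover biased estimators as well. Noise structured across conditions is a known source of error in neuroimaging (Cai et al., 2016), and our estimators use the cross-partition products of Walther et al. (2016) and Diedrichsen et al. (2021).

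**Counting replicas.** Unbiased estimation of a quartic function of a mean, over all distributions, takes four observations (Halmos, 1946). Our four-replica estimator is this classical construction. The count does not by itself bound risk, and indeed two replicas remain consistent here when $d$ is fixed. Lower bounds for few replicas are often proved by matching moments across many independent units (Tian et al., 2017). By Proposition 1, no construction with independent rows can give our bounds.

**Tools.** We use the standard reduction to two priors (Tsybakov, 2009) and the decomposition of Hoeffding (1948). The Gaussian lower bound of order $\sigma^4$ is a routine second-moment argument, as in Cai and Ma (2013), included for completeness. It is well known that Pauli matrices share the second moments of Haar matrices but have very different four-point correlations (Roberts and Yoshida, 2017). We have not found their use to simulate cross-Grams in earlier work.

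## 3 NOISE CLASS, TARGET, AND ESTIMATORS

Let $X,Y\in\mathbb R^{n\times d}$ have rows $x_i,y_i$, and put $A=XX^\top$, $B=YY^\top$. We observe $(X_s,Y_s)=(X+E_s,Y+F_s)$ for $s=1,\dots,m$. The pairs $(E_s,F_s)$ are i.i.d. and centered. Their law is unknown and may depend on $X,Y$.

For a symmetric $n\times n$ matrix $P$, let $P^\circ$ be its zero-diagonal version, $r_P=P^\circ\mathbf 1$, and $s_P=\mathbf 1^\top r_P$. The statistic of Song et al. (2012) is given by

$$n(n-3)h_1(P,Q)=\langle P^\circ,Q^\circ\rangle-\frac{2\,r_P^\top r_Q}{n-2}+\frac{s_Ps_Q}{(n-1)(n-2)}=\langle\mathcal UP,\mathcal UQ\rangle. \tag{1}$$

Here $\mathcal U$ is the orthogonal projection onto symmetric matrices with zero diagonal and zero row sums (Székely and Rizzo, 2014). The clean factors are $\Xi_{AB}=h_1(A,B)$, $\Xi_A=h_1(A,A)$, and $\Xi_B=h_1(B,B)$. The target is $R_0=\Xi_{AB}/\sqrt{\Xi_A\Xi_B}$.

**The class.** A random matrix $V$ has *covariance at most* $v$ if $\operatorname{Var}\langle T,V\rangle\le v\|T\|_F^2$ for all $T$. The class $\mathcal C(n,d,\sigma)$ consists of the instances in which $[E_1,F_1]$ has covariance at most $\sigma^2$ and

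$$\frac1n\sum_i\|x_i\|^4\le d^2,\qquad \frac1n\sum_i\|y_i\|^4\le d^2,\qquad \Xi_A,\Xi_B\ge d/2. \tag{2}$$

These are the scales of standardized features, since a covariance matrix with unit diagonal has trace $d$ and squared Frobenius norm at least $d$. An instance is *white* if all $2nd$ noise entries are uncorrelated with variance $\sigma^2$. With $\sigma$ known, define

$$\mathfrak R_m=\inf_{\widehat R}\ \sup_{\mathcal C(n,d,\sigma)}\mathbb E|\widehat R-R_0|.$$

**Estimators.** Center the columns of every replica. We estimate $n(n-3)\Xi_{AB}$ by one of

$$\begin{aligned}
Z_{\rm IR}&=\langle\mathcal U(X_1X_1^\top),\mathcal U(Y_2Y_2^\top)\rangle,& Z_2&=\|X_1^\top Y_2\|_F^2,\\
Z_3&=\langle X_1\Pi_tX_1^\top,Y_2Y_3^\top\rangle,& Z_4&=\langle\mathcal U(X_1X_2^\top),\mathcal U(Y_3Y_4^\top)\rangle.
\end{aligned}$$

The matrix $\Pi_t$ projects onto the eigenvectors of $X_1^\top X_1$ with eigenvalue at most $t$, which is chosen in Appendix A.2. Self factors use the same formula with one representation in both positions. The score is the ratio of estimated factors clipped to $[-1,1]$, or zero if an estimated self factor is nonpositive. Thus $\widehat R_{\rm IR}$ is clipped full-pool IR. Symmetrizing its numerator does not affect our bound.

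## 4 RISK WITH TWO, THREE, AND FOUR REPLICAS

Unsubscripted constants $c,C$ are positive and absolute. We first record what is possible with either independent rows or four replicas.

**Proposition 1** (Dimension-free recovery). *Let $n\ge4$, $d\ge2$, and $\sigma\ge1$. Throughout $\mathcal C(n,d,\sigma)$,*

$$\mathbb E|\widehat R_4-R_0|^2\le C\sigma^4/n.$$

*The same bound holds for $\widehat R_{\rm IR}$ on instances with independent noise rows.*

The proof is in Appendix A.1. It uses only second moments of the noise.

### 4.1 Minimax bounds

Put $N_2=\sigma^4d$, $N_3=\sigma^2d+\sigma^4$, and $N_4=\sigma^4$.

**Theorem 2** (The cost of each missing replica). *There is an absolute $n_0$ such that, for $n,d\ge n_0$, $\sigma\ge1$, and $m\in\{2,3,4\}$,*

$$c\min\{1,N_m/n\}\le\mathfrak R_m\le C\sqrt{N_m/n}.$$

*The lower bounds also hold over white instances. If $n\le d^2$, the lower bound is attained up to a constant factor for $m=2$. If also $\sigma^4\le d$, it is attained for $m=3$.*

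Hence order $N_m$ inputs are necessary and sufficient for any fixed error below $c$. Appendix A proves the upper bounds, and Appendices B–C prove the lower bounds. Appendix C.3 gives the lower bound $c\min\{1,\sigma^4/(m^2n)\}$ for every $m$, even with independent rows. This completes Table 1 and shows that any fixed number of further replicas changes only the constant.

### 4.2 Nearly indistinguishable ensembles

**Theorem 3** (Three replicas can hide the score). *For each $\eta\in(0,1)$ there are $c_\eta,C_\eta,n_\eta>0$ with the following property. If $n_\eta\le n\le d$ and $\sigma\ge1$, there are two priors on white instances of $\mathcal C(n,d,\sigma)$ under which, respectively,*

$$R_0=1\qquad\text{and}\qquad R_0\le\big(1+c_\eta\min\{\sigma^2,d/n\}\big)^{-1/2},$$

*while the laws of three replicas are within total variation distance $\eta$. All clean rows have norm at most $\sqrt d$, and the norm of each noise row has fourth moment at most $C_\eta\sigma^4d^2$.*

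Consistency therefore fails already at $n=d$ and $\sigma=1$. For a more extreme case, take $d=n^2$ and $\sigma=n^{1/8}$. Three replicas then distinguish $R_0=1$ from $R_0=O_\eta(n^{-1/8})$ with success probability at most $(1+\eta)/2$. Four replicas have mean-square error $O(n^{-1/2})$ on the same instances.

The mechanism is visible in the cross-Grams. For $s\ne t$, the matrix $X_sX_t^\top$ is the sum of a clean term, one term for each replica, and a term for the pair. If all matrices below are i.i.d. symmetric Gaussian, then

$$(G+G_{12},\,G+G_{13},\,G+G_{23})\overset{d}{=}(S_1+S_2,\,S_1+S_3,\,S_2+S_3). \tag{3}$$

Indeed, on both sides each component has twice the covariance of $G$, and two components have cross-covariance equal to that of $G$. The left side contains a clean perturbation $G$, while the right side contains none. With four replicas the identity fails, because the pairs $\{1,2\}$ and $\{3,4\}$ are disjoint.

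The difficulty is to realize Eq. (3). Each $G_{st}$ must arise from a product $E_sE_t^\top$ of independent matrices with bounded covariance, and yet be exactly symmetric. The remaining information in the replicas must also be hidden. Appendix B does both.

## 5 CONCLUSION

On the class studied here, independence across inputs is worth exactly two replicas for dimension-free recovery of clean CKA. Replacing it by whiteness multiplies the number of inputs needed with two replicas by order $d$, whatever the estimator. Four independent replicas remove this cost.

The sample sizes are sharp at fixed accuracy, but we determine the full dependence on accuracy only in the ranges stated in Theorem 2. The hard noise laws are adversarial and depend on the clean features. We leave open whether pairwise independent rows would suffice with two replicas.

## A UPPER BOUNDS

An unsubscripted matrix norm is the operator norm. Put $\alpha=\sqrt{\Xi_A}$, $\beta=\sqrt{\Xi_B}$, and $\rho=\sigma^2/\sqrt n$. Note that $\alpha^2,\beta^2\ge d/2\ge1$. We begin with three elementary facts.

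**Centering.** A subscript $c$ denotes column-centered features or their Grams. Centering does not change $\mathcal UA$, and it gives $r_{A_c}=-\operatorname{diag}A_c$. Hence Eq. (1) becomes

$$n(n-3)\Xi_{AB}=\|X_c^\top Y_c\|_F^2-\frac n{n-2}\sum_i(A_c)_{ii}(B_c)_{ii}+\frac{\operatorname{tr}A_c\operatorname{tr}B_c}{(n-1)(n-2)}.$$

Centering multiplies $\sum_i\|x_i\|^4$ by at most 16. By Cauchy–Schwarz, for any $X,Y$,

$$\big|n(n-3)\Xi_{AB}-\|X_c^\top Y_c\|_F^2\big|\le32\max\Big\{\sum_i\|x_i\|^4,\sum_i\|y_i\|^4\Big\}. \tag{4}$$

On $\mathcal C$, taking $Y=X$ gives

$$\|X_c\|^2\le\|A_c\|_F\le n\alpha+6\sqrt n\,d. \tag{5}$$

**Products with noise.** Applying the covariance bound to each entry gives, for fixed $T$ of suitable size,

$$\mathbb E\|E_s^\top T\|_F^2\le\sigma^2d\|T\|_F^2,\qquad \mathbb E\|E_sT\|_F^2\le\sigma^2n\|T\|_F^2. \tag{6}$$

For symmetric $T$, the terms of $\langle T,X_1X_2^\top-A\rangle=\langle TX,E_1\rangle+\langle TX,E_2\rangle+\langle TE_2,E_1\rangle$ are centered and uncorrelated. Therefore

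$$\operatorname{Var}\langle T,X_1X_2^\top\rangle\le2\sigma^2\|TX\|_F^2+\sigma^4d\|T\|_F^2. \tag{7}$$

**Normalization.** Let $\epsilon$ be the largest of the three factor errors after division by $\alpha\beta$, $\alpha^2$, and $\beta^2$, respectively. As in Lemma A9 of Anonymous (2027), $|\widehat R-R_0|\le4\epsilon$. Indeed, the error is at most $2\epsilon/(1-\epsilon)$ when $\epsilon\le1/2$, and it is always at most 2.

It thus suffices to treat the numerator. The arguments below allow arbitrary dependence between $E_s$ and $F_s$ and use only their separate covariance bounds, so they also cover the self factors.

### A.1 Proof of Proposition 1

We may assume $\rho\le1$. Both statistics have the form $\langle\mathcal U\widehat A,\mathcal U\widehat B\rangle$ with independent $\widehat A,\widehat B$, and neither is changed by centering. Let $T$ lie in the range of $\mathcal U$, so that $TX=TX_c$. In both cases $\mathbb E\langle T,\widehat A\rangle=\langle T,A\rangle$ and

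$$\operatorname{Var}\langle T,\widehat A\rangle\le\langle T,TD_A\rangle,\qquad D_A=4\sigma^2A_c+2\sigma^4dI_n. \tag{8}$$

For four replicas, this follows from Eq. (7). For IR, write $e_i$ for the rows of $E_1$. Then

$$\langle T,X_1X_1^\top-A\rangle=2\langle TX,E_1\rangle+2\sum_{i<j}T_{ij}\langle e_i,e_j\rangle.$$

Row independence makes all these terms centered and uncorrelated, with $\mathbb E\langle e_i,e_j\rangle^2\le\sigma^4d$. This proves Eq. (8).

Let $\mathcal V_A$ be the covariance operator of $\mathcal U\widehat A$. By Eq. (8), it is dominated by a compression of the map $T\mapsto TD_A$. Equation (5) gives $\|A_c\|_F\le Cn\alpha^2$, so

$$\|\mathcal V_A\|\le\|D_A\|\le C\rho^2n^2\alpha^2,\qquad \|\mathcal V_A\|_F\le\sqrt n\,\|D_A\|_F\le C\rho n^2\alpha^2.$$

The same bounds hold for $B$. By independence, the statistic is unbiased, and its variance is

$$\langle\mathcal UB,\mathcal V_A\,\mathcal UB\rangle+\langle\mathcal UA,\mathcal V_B\,\mathcal UA\rangle+\operatorname{tr}(\mathcal V_A\mathcal V_B)\le C\rho^2n^4\alpha^2\beta^2.$$

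Normalization finishes the proof. □

### A.2 Upper bounds in Theorem 2

The case $m=4$ follows from Proposition 1. For $m\in\{2,3\}$ we may assume $n\ge N_m\ge d$, since $\mathfrak R_m\le1$. Center all matrices, which preserves the covariance bounds, and drop the subscript $c$.

Put $\Sigma=X^\top Y$, $\Sigma_1=X_1^\top Y$, and $\Theta=n^2\alpha\beta\ge n^2d/2$. By Eq. (4), replacing the target $n(n-3)\Xi_{AB}$ by $\|\Sigma\|_F^2$ costs at most $64(d/n)\Theta$. By Eq. (5), $\|X\|^2\le Cn\alpha$, $\|Y\|^2\le Cn\beta$, and $\|\Sigma\|_F^2\le C\Theta$. Since $\|X\|_F^2,\|Y\|_F^2\le nd$, the covariance bound and Eq. (6) give

$$\begin{gathered}
\mathbb E\|X_1\|_F^2\le2\sigma^2nd,\qquad \mathbb E\|\Sigma_1-\Sigma\|_F^2\le\sigma^2nd^2,\\
\mathbb E\langle\Sigma,\Sigma_1-\Sigma\rangle^2\le\sigma^2\|Y\Sigma^\top\|_F^2\le C\rho^2\Theta^2,\\
\mathbb E\|X_1\Sigma\|_F^2\le(\|X\|^2+\sigma^2n)\|\Sigma\|_F^2\le C\rho^2\Theta^2/\sigma^2.
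\end{gathered} \tag{9}$$

*Two replicas.* We have $X_1^\top Y_2=\Sigma+(\Sigma_1-\Sigma)+X_1^\top F_2$. The last term satisfies $\mathbb E\|X_1^\top F_2\|_F^2\le2\sigma^4nd^2$ and $\mathbb E\langle\Sigma,X_1^\top F_2\rangle^2\le\sigma^2\mathbb E\|X_1\Sigma\|_F^2$. Expanding the square yields

$$\mathbb E\big|Z_2-\|\Sigma\|_F^2\big|\le C(N_2/n+\rho)\Theta.$$

*Three replicas.* Put $\delta=N_3/n\le1$ and $T=X_1\Pi_tX_1^\top$. Given the first replica, $Z_3$ has mean $\|\Pi_t\Sigma_1\|_F^2$. By Eq. (7), its conditional standard deviation is at most $2\sigma\|TY\|_F+\sigma^2\sqrt d\,\|T\|_F$. Since $\Pi_t$ commutes with $X_1^\top X_1$,

$$\|TY\|_F\le\|X_1\Sigma_1\|_F\le\|X_1\Sigma\|_F+\|X_1\|_F\|\Sigma_1-\Sigma\|_F.$$

Using Eq. (9), Cauchy–Schwarz, and $\sigma^3\sqrt d\le N_3$, we obtain

$$\mathbb E\big|Z_3-\|\Sigma\|_F^2\big|\le C(\delta+\rho)\Theta+\sigma^2\sqrt d\,\mathbb E\|T\|_F+\mathbb E\|(I-\Pi_t)\Sigma_1\|_F^2. \tag{10}$$

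If $\sigma^4\le d$, take $t=\infty$. The last term vanishes, and $\|T\|_F\le\|X_1\|_F^2$ bounds the middle term by $4\delta\Theta$. Thus $\mathfrak R_3\le C(\delta+\rho)$.

In general, take $t=n(d+\sigma^2)/\sqrt\delta$. Now $\|T\|_F\le\sqrt t\,\|X_1\|_F$ bounds the middle term of Eq. (10) by $C\delta^{3/4}\Theta$. Since $I-\Pi_t\preceq X_1^\top X_1/t$ and $\|X\|^2\le nd$, the last term is at most

$$\frac2t\mathbb E\|X_1\Sigma\|_F^2+2\mathbb E\|\Sigma_1-\Sigma\|_F^2\le C\sqrt\delta\,\Theta.$$

Finally, $\rho\le\sqrt{N_m/n}$ always, and $\rho\le\sigma^2d/n$ when $n\le d^2$. All the stated upper bounds follow. □

## B HIDING A GRAM PERTURBATION

Let $k$ be a power of two. A *Gaussian matrix* $\Gamma$ is $k\times k$ with i.i.d. $N(0,1/k)$ entries, and a *GOE matrix* is distributed as $\Gamma+\Gamma^\top$. We use the bound $\mathbb P(\|\Gamma\|>3)\le e^{-k/2}$ (Davidson and Szarek, 2001, Theorem II.13). *Truncation* replaces a Gaussian matrix of norm above 3, or a GOE matrix of norm above 6, by zero. A truncated GOE matrix is centered and has covariance at most $4/k$.

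### B.1 Symmetric products of independent noise

Index the standard basis of $\mathbb R^k$ by $x\in\mathbb F_2^{\log_2k}$. The real Pauli matrices are defined by $P_{u,v}\mathbf e_x=(-1)^{v\cdot x}\mathbf e_{x+u}$. They are orthogonal and satisfy

$$P_{u,v}^\top=(-1)^{u\cdot v}P_{u,v},\qquad P_{u,v}P_{u',v'}^\top=\pm P_{u+u',v+v'}.$$

The $k^2$ matrices $P_{u,v}/\sqrt k$ form an orthonormal basis. A uniform Pauli matrix therefore satisfies $\mathbb E\langle T,P\rangle^2=\|T\|_F^2/k$.

Fix an integer $q\ge1$. A *seed* $\zeta=(P,i,z)$ consists of a Pauli matrix, an index $i\in[q]$, and signs $z\in\{\pm1\}^q$, all uniform and independent. Put $\xi^+=\sqrt q\,\mathbf e_i\otimes z$ and $\xi^-=\sqrt q\,z\otimes\mathbf e_i$. Both vectors are centered, have identity covariance, and have norm $q$. Define the $k\times2kq^2$ matrices

$$L^+(\Gamma,\zeta)=(\xi^+)^\top\otimes[\Gamma P,\ P],\qquad L^-(\Gamma,\zeta)=(\xi^-)^\top\otimes[P,\ \Gamma P].$$

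Call two seeds *compatible* if $PP'^\top$ is symmetric.

**Lemma A1.** *(a) For fixed $\Gamma$ with $\|\Gamma\|\le3$, each $L^\pm$ is centered, has covariance at most $10/k$, and satisfies $\|L^\pm\|^2\le10q^2$.*

*(b) Independent seeds are compatible with probability at least $1/2$. For fixed compatible seeds and Gaussian $\Gamma$, the matrix $q^{-1}L^+(\Gamma,\zeta)L^-(\Gamma,\zeta')^\top$ is GOE.*

*Proof.* Split $T$ into $q^2$ blocks $[T_l,T_l']$. Then

$$\mathbb E\langle T,L^+\rangle^2=\sum_l\mathbb E\langle\Gamma^\top T_l+T_l',P\rangle^2=\frac1k\sum_l\|\Gamma^\top T_l+T_l'\|_F^2\le\frac{10}k\|T\|_F^2.$$

Also $L^+L^{+\top}=q^2(\Gamma\Gamma^\top+I)$. The case of $L^-$ is identical, which proves (a).

For (b), the matrix $Q=PP'^\top$ is a uniform Pauli matrix up to sign, and $\mathbb P(u\cdot v=0)\ge1/2$. The vectors $\xi^+$ of one seed and $\xi^-$ of another have inner product $\pm q$. For symmetric $Q$, the product in (b) is therefore

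$$\pm(\Gamma Q+Q\Gamma^\top)=\pm\big(\Gamma Q+(\Gamma Q)^\top\big),$$

and $\pm\Gamma Q$ is Gaussian. □

### B.2 The two ensembles

**Proposition A2.** *For each $\eta\in(0,1)$ there are an integer $K\ge2$ and $\kappa\in(0,1/10]$ with the following property. Let $m\in\{2,3\}$ and $\sigma\ge1$, let $k\ge K$ be a power of two, and let $D\ge4Kk$. Put*

$$a=\kappa D,\qquad \lambda=\frac a6\min\big\{1,\ \sigma^{4-m}\sqrt{k/D}\big\}.$$

*There are priors $\pi_0,\pi_1$ on pairs consisting of a matrix $Z\in\mathbb R^{k\times D}$ and a centered noise law such that:*

1. *Under $\pi_\theta$, $ZZ^\top=M_\theta$, where $M_0=aI$ and $M_1=aI+\lambda G$ with $G$ truncated GOE. Given $M_\theta$, the law of $Z$ is invariant under right multiplication by orthogonal matrices.*
2. *The noise has covariance at most $\sigma^2$ and operator norm at most $\sigma\sqrt D$.*
3. *The two laws of $m$ noisy replicas of $Z$ are within total variation distance $\eta$.*

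*Proof.* **Step 1: construction.** Let $q=\lfloor\sqrt{D/(4Kk)}\rfloor$, so that $D/(16K)\le kq^2\le D/(4K)$. The prior independently draws $G$, truncated Gaussian matrices $\Gamma_1,\dots,\Gamma_K$, and a Haar orthogonal $D\times D$ matrix $O$. These are parameters of the instance and are shared by all replicas. Note that $0\preceq M_\theta\preceq2aI$.

One replica is $VO$, where $V=[V^{\rm a},V^{\rm b},V^{\rm c},0]$ and each named part has $K$ blocks. The replica draws a uniform $J\in[K]$ and makes the following choices with fresh randomness.

- Every block of $V^{\rm a}$ equals $(M_\theta/K)^{1/2}$. If $m=3$ and $\theta=0$, add $\lambda\sqrt{K/a}\,S$ to block $J$, with $S$ truncated GOE.
- Independently for each $j$, block $j$ of $V^{\rm b}$ is $\sqrt{\lambda/q}$ times one of $0$, $L^+(\Gamma_j,\zeta_j)$, and $L^-(\Gamma_j,\zeta_j)$, each with probability $1/3$.
- All blocks of $V^{\rm c}$ vanish except block $J$. With a fresh seed and $b=4Ka+10Kq\lambda$, that block is
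$$q^{-1}\big(bI-V^{\rm a}V^{{\rm a}\top}-V^{\rm b}V^{{\rm b}\top}\big)^{1/2}\big((\xi^+)^\top\otimes P\big).$$

The square root exists because $\|V^{\rm a}\|\le\sqrt{2a}+\sqrt{Ka}\le2\sqrt{Ka}$ and $\|V^{\rm b}\|^2\le10Kq\lambda$. The three parts use at most $4Kkq^2\le D$ columns. By design, $VV^\top=bI$.

Given the parameters, the mean of a replica is

$$Z=\big[(M_\theta/K)^{1/2},\dots,(M_\theta/K)^{1/2},0\big]O.$$

This proves assertion 1, with noise $VO-Z$.

**Step 2: noise bounds.** Fix the parameters. The parts $V^{\rm a}$ and $V^{\rm b}$ are independent, and $V^{\rm c}$ is centered given them and $J$. The three parts are thus uncorrelated. By Lemma A1(a) and the computation in its proof, their covariances are at most

$$\frac{4\lambda^2}{ak}\mathbf 1\{m=3\},\qquad\frac{10\lambda}{qk},\qquad\frac b{kq^2}.$$

For $m=3$ we have $\lambda^2/(ak)\le\kappa\sigma^2$. For both values of $m$ we have $\lambda\le\kappa\sigma^2\sqrt{Dk}$, hence $q\lambda\le\kappa\sigma^2D$ and $b\le14K\kappa\sigma^2D$. All three covariances are therefore at most $224K^2\kappa\sigma^2$. The noise has norm at most $\sqrt b+\sqrt{2a}$. Taking $\kappa=1/(224K^2)$ proves assertion 2.

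**Step 3: reduction to cross-Grams.** Stack $V_1,\dots,V_m$ vertically. Two stacks with the same Gram matrix differ by an orthogonal factor on the right. Since $O$ is Haar and independent of the stack, the conditional law of the observations depends only on $(V_sV_t^\top)_{s,t}$. It suffices to compare the laws of these Grams. Their diagonal blocks equal $bI$ under both priors.

Let $\omega_j$ record the choices of all $m$ replicas in block $j$ of $V^{\rm b}$, including the seeds of the nonzero choices. The $\omega_j$ are i.i.d. Write $V_s^{\rm b}V_t^{{\rm b}\top}=\lambda H_{st}(\omega)$. The matrix $H_{st}(\omega)$ is a sum over blocks whose $j$th term depends only on $\omega_j$ and $\Gamma_j$.

Except with probability at most $3/K$, the indices $J_1,\dots,J_m$ are distinct. Then $V^{\rm c}$ contributes nothing to the cross-Grams, and $(V_sV_t^\top-aI)/\lambda$ equals

$$\begin{cases}
G+H_{st}(\omega),&\theta=1,\\
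H_{st}(\omega),&\theta=0,\ m=2,\\
S_s+S_t+H_{st}(\omega),&\theta=0,\ m=3.
\end{cases} \tag{11}$$

We compare these arrays, indexed by $s<t$, with all truncations removed. Removing them costs at most $2(K+3)e^{-k/2}$ in total variation.

**Step 4: deleting one block for each pair.** Call a block *empty* if every replica chose zero. Call it *$st$-active* if replica $s$ chose $L^+$, replica $t$ chose $L^-$ with a compatible seed, and any remaining replica chose zero. These events are disjoint. Their probabilities $p_0,p_{st}$ are at least $1/54$. Let $\nu_0,\nu_{st}$ be the corresponding block counts.

When every $\nu_{st}$ is positive, choose one $st$-active block uniformly for each pair and make it empty. Call the result $\omega'$. Condition on $\omega$ and on the chosen blocks. By Lemma A1(b),

$$H_{st}(\omega)=G_{st}+H_{st}(\omega'),$$

where the $G_{st}$ are GOE. They are independent of one another, of $G$, and of the array $H(\omega')$, because they use different matrices $\Gamma_j$, none of which appears in $H(\omega')$.

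For $m=2$, the $\theta=0$ array at $\omega$ thus has the law of the $\theta=1$ array at $\omega'$. For $m=3$, Eq. (3) shows that the $\theta=1$ array at $\omega$ has the law of the $\theta=0$ array at $\omega'$.

It remains to compare $\omega'$ with $\omega$. To reverse the deletion, choose $\binom m2$ distinct empty blocks in order and fill them with active values. The subprobability law of $\omega'$ therefore has density

$$f=\prod_{i=0}^{\binom m2-1}(\nu_0-i)\ \prod_{s<t}\frac{p_{st}}{p_0(\nu_{st}+1)}$$

with respect to the law of $\omega$. The two array laws then share mass at least $\mathbb E\min\{f,1\}$. The counts are binomial with $K$ trials and success probabilities at least $1/54$. By Chebyshev's inequality, $f\to1$ in probability as $K\to\infty$, uniformly in $k$ and $q$.

Altogether, the total variation distance is at most

$$3/K+2(K+3)e^{-K/2}+\mathbb E(1-f)_+,$$

which is below $\eta$ for large $K$. □

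## C LOWER BOUNDS FOR CKA

Assume that $n$ and $d$ are large. Put $\ell=2\lceil n/4\rceil$ and $n'=n-\ell$. For $W\in\mathbb R^{n'\times(d-2)}$, let $\Xi_W$ be the self factor of $W$ padded with zeros to $n$ rows.

**Lemma A3** (Embedding). *There is a fixed $Y_*\in\mathbb R^{\ell\times2}$ such that, whenever $\sum_i\|w_i\|^4\le nd^2/2$, the block-diagonal matrices $X=\operatorname{diag}(W,Y_*)$ and $Y=\operatorname{diag}(0,Y_*)$ satisfy Eq. (2) and*

$$R_0=(1+\Xi_W/d)^{-1/2}.$$

*Proof.* Give $Y_*$ the rows $\gamma(\pm1,(\ell-1)^{-1/2})$, half with each sign. Direct calculation gives $r_B=0$ and $n(n-3)\Xi_B=\gamma^4\ell^2(\ell-2)/(\ell-1)$. Choose $\gamma$ so that $\Xi_B=d$. Each row then has $\|y_i\|^4\le Cd\le d^2/2$.

The padded Gram of $W$ has support disjoint from that of $B$. Since $r_B=0$, Eq. (1) shows that the two are orthogonal for $h_1$. Thus $\Xi_{AB}=d$ and $\Xi_A=d+\Xi_W$. □

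We place noise only in the block $W$ and use two further reductions.

**Testing.** Suppose two priors give observation laws within total variation distance $\eta$. Suppose the first gives probability at least $p$ to instances of $\mathcal C$ with $R_0\ge r$, and the second gives probability at least $p'$ to instances of $\mathcal C$ with $R_0\le r-g$. Threshold an estimator at $r-g/2$. The two testing errors sum to at least $1-\eta$, so Markov's inequality gives

$$\mathfrak R_m\ge g(p+p'-1-\eta)/4. \tag{12}$$

**Whitening.** If a centered noise law $\mathsf P$ on $\mathbb R^{2nd}$ has covariance $\Lambda\preceq\sigma^2I$, then

$$(1-\epsilon)\mathsf P+\epsilon\,N\!\big(0,\ \epsilon^{-1}[\sigma^2I-(1-\epsilon)\Lambda]\big) \tag{13}$$

is white. This replacement changes the law of $m$ replicas by at most $m\epsilon$ in total variation. Estimators may be clipped to $[-1,1]$, so letting $\epsilon\to0$ shows that the minimax risk over white instances equals $\mathfrak R_m$.

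In both applications of Proposition A2, let $k$ be the largest power of two not exceeding $\min\{n,d\}/(12K)$. Then $4Kk\le\min\{n',d-2\}$. Before truncation, $\|G^\circ\|_F^2$ has mean $2(k-1)$ and variance at most 16. Hence the event

$$\mathcal G=\{\|G^\circ\|_F^2\ge3k/2\}$$

has probability tending to one as $k\to\infty$.

### C.1 Proof of Theorem 3

Apply Proposition A2 with $m=3$, tolerance $\eta/3$, and $D=d-2$. Let $W$ be $Z$ padded with zero rows. Its squared row norms are at most $2a\le d/2$, so Lemma A3 applies.

Under $\pi_0$, the Gram of $W$ is diagonal. Hence $\Xi_W=0$ and $R_0=1$. Under $\pi_1$, Eq. (1) and $\|G^\circ\|\le12$ give, on $\mathcal G$ and for large $k$,

$$n(n-3)\Xi_W\ge\lambda^2\Big(\|G^\circ\|_F^2-\frac{2\|G^\circ\mathbf 1\|^2}{n-2}\Big)\ge\lambda^2\Big(\frac{3k}2-288\Big)\ge\lambda^2k.$$

Since $k\ge n/(24K)$, we get $\Xi_W/d\ge c_\eta\min\{d/n,\sigma^2\}$.

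Condition $\pi_1$ on $\mathcal G$, which costs at most $\eta/3$ for large $n$. Then whiten both priors using Eq. (13) with $\epsilon=\eta/18$, which costs at most another $\eta/3$. The fourth-moment bound follows from assertion 2 of Proposition A2 and the Gaussian form of the added component. □

By Eq. (12), this also proves $\mathfrak R_2\ge\mathfrak R_3\ge c$ when $n\le d$.

### C.2 More inputs than features

Let $n>d$ and $m\in\{2,3\}$. Apply Proposition A2 with $\eta=1/10$ and $D=n'$, so that $K$ and $\kappa$ are absolute constants. Let $W$ be $Z^\top$ padded with zero columns. Its Gram $Q=Z^\top Z$ has the same trace and Frobenius norm as $M_\theta$. Define

$$\Phi(M)=\|M\|_F^2-\frac{(\operatorname{tr}M)^2}D,\qquad \Delta=\sum_{i=1}^D\Big(Q_{ii}-\frac{\operatorname{tr}Q}D\Big)^2+\frac{2\|r_Q\|^2}{n-2}.$$

Equation (1) and $s_Q^2\le D\|r_Q\|^2$ give

$$\Phi(M_\theta)-\Delta\le n(n-3)\Xi_W\le\Phi(M_\theta). \tag{14}$$

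Given $M_\theta$, the law of $Q$ is invariant under orthogonal conjugation. The second and fourth moments of a uniform unit vector give $\mathbb EQ_{ii}=\operatorname{tr}Q/D$, $\operatorname{Var}Q_{ii}\le2\|Q\|_F^2/D^2$, and $\mathbb E\|Q\mathbf 1\|^2=\|Q\|_F^2$. Hence $\mathbb E\|r_Q\|^2\le4\|Q\|_F^2$ and

$$\mathbb E[\Delta\mid M_\theta]\le10\|M_\theta\|_F^2/D\le40a^2k/D.$$

With probability at least $0.99$, we thus have $\Delta\le4000a^2k/D$. Since $\lambda^2\ge a^2k/(36D)$, this implies, for large $k$,

$$\Delta\le\lambda^2k/8,\qquad \sum_i\|w_i\|^4\le4a^2k^2/D+\Delta\le nd^2/2.$$

So Lemma A3 applies on this event. On $\mathcal G\cap\{\operatorname{tr}G\ge0\}$, whose probability tends to $1/2$, the inequality $(\operatorname{tr}G)^2\le k\|G\|_F^2$ gives

$$\Phi(M_1)-\Phi(M_0)\ge\Big(1-\frac kD\Big)\big(2a\lambda\operatorname{tr}G+\lambda^2\|G\|_F^2\big)\ge\frac98\lambda^2k.$$

Put $t_0=\Phi(M_0)/[n(n-3)d]$ and $t_1=\lambda^2k/[n(n-3)d]$. Both lie in $[0,1]$. By Eq. (14), $\pi_0$ yields an instance of $\mathcal C$ with $R_0\ge(1+t_0)^{-1/2}$ with probability at least $0.99$. Likewise, $\pi_1$ yields one with $R_0\le(1+t_0+t_1)^{-1/2}$ with probability at least $0.4$. Equation (12) now gives

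$$\mathfrak R_m\ge ct_1\ge c\min\{1,\ \sigma^{8-2m}d/n\}. \tag{15}$$

### C.3 The Gaussian term and completion of Theorem 2

Let $m$ be arbitrary, and put i.i.d. $N(0,\sigma^2)$ noise in the block $W$. Compare $W=0$ with $W=\tau uv^\top$, where $u,v$ are uniform sign vectors and

$$\tau^4=\frac1{2d}\min\Big\{1,\frac{\sigma^4}{m^2n}\Big\}.$$

Both choices satisfy the hypothesis of Lemma A3. For independent copies $u',v'$, the sub-Gaussian bound for sums of signs gives

$$1+\chi^2=\mathbb Ee^{m\tau^2\langle u,u'\rangle\langle v,v'\rangle/\sigma^2}\le\mathbb Ee^{m^2\tau^4d\langle u,u'\rangle^2/(2\sigma^4)}\le\Big(1-\frac{m^2\tau^4dn}{\sigma^4}\Big)^{-1/2}\le\sqrt2.$$

The total variation distance is therefore below $1/2$.

After padding to length $n$ and centering, $u$ has squared norm at least $n'-n'^2/n\ge n'/2$. Equation (4), applied to this single column, gives $\Xi_W\ge c\tau^4d^2$ for large $n$. Lemma A3 and Eq. (12) yield

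$$\mathfrak R_m\ge c\min\{1,\sigma^4/(m^2n)\}.$$

These instances have independent rows. Combining this bound with Appendix C.1 and Eq. (15) proves the lower bounds in Theorem 2. □
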